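# Decentralized Density Feedback Can Approximate Centralized Mean-Field Control of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a swarm modeled by a continuous time Markov chain on a strongly connected graph and controlled through its transition rates. A feedback is decentralized if the rate on each edge is a time-invariant function of the current densities at the two ends of that edge. We prove two approximation theorems for such feedbacks.

First, suppose that the graph has at least four vertices and that a planner assigns a bounded open-loop control to each strictly positive initial density. On any finite horizon, one smooth decentralized feedback with the same rate bound reproduces these controls in $L^1$, to any accuracy, outside a set of initial densities of arbitrarily small prior probability. The decentralized and centralized optimal expected costs therefore coincide for all continuous running and terminal costs. Under a nondegeneracy condition on the prior, a Lipschitz infinite-horizon version also vanishes at a positive target and makes it locally exponentially stable.

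Second, for finite swarms there is no exceptional set. From every initial configuration, a large swarm under decentralized feedback can follow any Lipschitz centralized closed loop on a finite horizon with high probability, with asymptotically no additional switching. Here the rates use exact head counts, depend on the swarm size, and are not uniformly bounded.

## I. INTRODUCTION

A swarm of identical robots can be distributed among tasks by letting each robot switch at random and designing the switching rates on the mean-field model [4]. Density feedback speeds up this process and allows switching to stop at the target. A robot, however, can usually measure only nearby densities.

Elamvazhuthi, Deshmukh, Kawski and Berman [1] studied feedbacks in which each rate depends only on the two densities at the ends of its edge. They constructed stabilizing laws that vanish at equilibrium on bidirected graphs, and they named optimality and general strongly connected graphs as open directions. Polynomial laws and computational designs followed in [2], [3]. Other approaches recover centralized behavior by giving the agents more resources. They estimate the global density by communication [5], or they run a time-varying policy computed from a known initial distribution [6], [7]. For continuum swarms, [8] studies how much local information stabilization requires.

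In this paper, we ask what is lost by restricting to the feedbacks of [1], which have no memory, clock or communication. We make two contributions.

1. On strongly connected graphs with at least four vertices, these feedbacks approximate every bounded centralized plan, outside a set of positive initial densities of arbitrarily small probability (Theorem IV.1 and Corollary IV.2). The controls themselves are approximated, and the rate bound is preserved. Hence decentralization does not raise the infimal expected value of any continuous finite-horizon cost (Corollary IV.3). One density per edge does not suffice (Proposition IV.4).
2. For finite swarms, size-dependent rates reproduce any Lipschitz centralized closed loop from every initial configuration, on finite horizons and with high probability (Theorem V.1).

Both proofs use conservation of mass to transmit information. If all densities except two are rounded to suitably incommensurate grids, then the sum of the remaining two determines all the rounded values.

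Several ingredients have precedents. Encoding data in the low-order digits of a control goes back to Bismut [9] and Sandell and Athans [10], whose controllers have memory and observe each other's actions. Compressing cells to points and then steering the points is used for neural ODEs in [11]. Autonomous fields that interpolate finitely many points are constructed in [12], but those fields see the whole state. Here each edge sees a planar projection, in which different trajectories must cross, and resolving these crossings with nonnegative bounded rates is a central step of the proof. The finite-swarm construction recovers from arbitrary configurations by merging random walks, an idea of Israeli and Jalfon [13].

## II. NOTATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph without loops, with $\mathcal V=\{1,\dots,M\}$ and $M\ge2$. An edge $e$ has source $S(e)$ and target $T(e)$, and $\tilde e$ is its reversal. Put $\mathbf b_e=\mathbf 1_{T(e)}-\mathbf 1_{S(e)}$, where $\mathbf 1_v$ is a coordinate vector, and put $\mathbf D\mathbf f=\sum_e f_e\mathbf b_e$.

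A *link* is a pair $\ell=\{v,w\}$ joined by at least one edge. Its *plane* is the range of the projection $\pi_\ell\mathbf x=(x_v,x_w)$. For $\mathbf f\in\mathbb R^{\mathcal E}$, we write $\mathbf f_\ell$ for the components on the one or two edges of $\ell$.

The probability simplex on $\mathcal V$ is $\mathcal P$, and $\mathcal P^\circ$ is its set of strictly positive points. We write $\|\cdot\|$ for the $1$-norm and $y^\pm=\max(\pm y,0)$. An *in-tree* is a spanning tree directed toward its root. An *out-tree* is one directed away from its root.

## III. PROBLEM FORMULATION

If each agent at $S(e)$ moves along $e$ at rate $u_e(t)\ge0$, the density obeys the forward equation

$$\dot{\mathbf x}=\sum_{e\in\mathcal E}u_e\,x_{S(e)}\mathbf b_e. \tag{1}$$

We call $f_e=u_ex_{S(e)}$ the *flux* on $e$, so that $\dot{\mathbf x}=\mathbf D\mathbf f$. The propagators of (1) are stochastic matrices. Variation of constants therefore gives, for any two controlled trajectories,

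$$\|\mathbf x(t)-\mathbf x'(t)\|\le\|\mathbf x(0)-\mathbf x'(0)\|+2\int_0^t\|\mathbf u-\mathbf u'\|. \tag{2}$$

**Definition III.1.** A *decentralized feedback* $\mathbf k$ is a family of functions $k_e:\mathbb R^2\to[0,\infty)$, applied as $u_e=k_e(x_{S(e)},x_{T(e)})$. When $\mathbf k$ is Lipschitz, $\mathbf u^{\mathbf k,\mathbf x}$ denotes the control that it generates from the initial density $\mathbf x$.

Fix a rate bound $\bar u>0$.

**Definition III.2.** A *plan* on a time interval $I$ is a Borel map $\mathbf x\mapsto\mathbf u^{\mathbf x}$ from $\mathcal P^\circ$ to $L^1(I;[0,\bar u]^{\mathcal E})$. A plan on $[0,\infty)$ has *target* $\mathbf x^{eq}$ if, for every $\mathbf x$, the trajectory from $\mathbf x$ under $\mathbf u^{\mathbf x}$ converges to $\mathbf x^{eq}$.

A plan may use a clock and the entire initial density. In particular, every Lipschitz centralized feedback with values in $[0,\bar u]$ defines a plan on $[0,T]$.

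**Problem III.3.** Which plans can be approximated by a decentralized feedback with rates in $[0,\bar u]$?

A swarm of $N$ agents is described by its head counts $\mathbf n(t)$. Under a decentralized feedback, the jump $\mathbf n\to\mathbf n+\mathbf b_e$ occurs at total rate $n_{S(e)}k_e(n_{S(e)}/N,n_{T(e)}/N)$.

**Problem III.4.** Which centralized closed loops can large swarms follow under decentralized feedback, from every initial configuration?

## IV. ANALYSIS OF THE MEAN-FIELD MODEL

### A. Approximation and optimality

**Theorem IV.1.** *Let $\mathcal G$ be strongly connected with $M\ge4$, and let $\mathbf x\mapsto\mathbf u^{\mathbf x}$ be a plan with target $\mathbf x^{eq}\in\mathcal P^\circ$. Let $\mu$ be a Borel probability measure on $\mathcal P^\circ$ such that*

$$\mu\{\mathbf x:\pi_\ell\mathbf x=\pi_\ell\mathbf x^{eq}\}=0\quad\text{for every link }\ell. \tag{3}$$

*For every $\varepsilon>0$, there are a Lipschitz decentralized feedback $\mathbf k$ with values in $[0,\bar u]$ and a compact set $C$ with $\mu(C)>1-\varepsilon$ such that:*

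1. *all rates vanish at $\mathbf x^{eq}$, which is locally exponentially stable in $\mathcal P$;*
2. *for every $\mathbf x\in C$, the closed-loop trajectory converges to $\mathbf x^{eq}$, and $\int_0^\infty\|\mathbf u^{\mathbf k,\mathbf x}-\mathbf u^{\mathbf x}\|\,dt<\varepsilon$.*

Condition (3) holds for every absolutely continuous $\mu$. By (2), the closed-loop and planned trajectories from $C$ stay within $2\varepsilon$ of each other for all time. We derive some consequences before proving the theorem.

**Corollary IV.2.** *Let $M\ge4$ and $T<\infty$. For every plan on $[0,T]$, every Borel probability measure $\mu$ on $\mathcal P^\circ$ and every $\varepsilon>0$, some $C^\infty$ decentralized feedback with values in $[0,\bar u]$ satisfies $\int_0^T\|\mathbf u^{\mathbf k,\mathbf x}-\mathbf u^{\mathbf x}\|\,dt<\varepsilon$ on a set of $\mu$-measure greater than $1-\varepsilon$.*

*Proof.* Each projection of $\mu$ has countably many atoms, so some $\mathbf x^{eq}\in\mathcal P^\circ$ satisfies (3). Extend the plan after time $T$ by a slow straight motion to $\mathbf x^{eq}$, using Lemma IV.5(b) below. Apply Theorem IV.1 and mollify each $k_e$. Mollification preserves the bounds, and by Gronwall's inequality it changes the generated controls arbitrarily little on $[0,T]$. ∎

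For continuous $L$ and $\Psi$, consider the cost

$$J(\mathbf x,\mathbf u)=\int_0^TL(t,\mathbf x(t),\mathbf u(t))\,dt+\Psi(\mathbf x(T)).$$

Let $V(\mathbf x)$ be its infimum over measurable controls with values in $[0,\bar u]^{\mathcal E}$. Put $J_{\mathbf k}(\mathbf x)=J(\mathbf x,\mathbf u^{\mathbf k,\mathbf x})$.

**Corollary IV.3.** *Let $M\ge4$, and let $\mathbf k$ range over smooth decentralized feedbacks with values in $[0,\bar u]$.*

*(a) For every Borel probability measure $\mu$ on $\mathcal P^\circ$,*
$$\inf_{\mathbf k}\int J_{\mathbf k}\,d\mu=\int V\,d\mu.$$

*(b) For every compact $C\subset\mathcal P^\circ$ and $\varepsilon>0$, one can draw $\mathbf k$ at random from a finite list, before deployment, so that $\mathbb E J_{\mathbf k}(\mathbf x)<V(\mathbf x)+\varepsilon$ for every $\mathbf x\in C$.*

*Proof.* By (2), $J$ is bounded and uniformly continuous on $\mathcal P\times L^1([0,T];[0,\bar u]^{\mathcal E})$. Thus $V$ is continuous, and there are nearly optimal plans that take finitely many values. Corollary IV.2 gives (a).

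If (b) failed, the convex hull of the continuous functions $J_{\mathbf k}-V$ on $C$ would miss the open convex set $\{h:\max_Ch<\varepsilon\}$. The Hahn–Banach and Riesz theorems would give a probability measure $\mu$ on $C$ with $\int(J_{\mathbf k}-V)\,d\mu\ge\varepsilon$ for all $\mathbf k$. This contradicts (a). ∎

**Proposition IV.4.** *If some vertex has two outgoing edges, then Corollary IV.2 fails for feedbacks of the form $k_e(x_{S(e)})$.*

*Proof.* Let $e,e'$ leave $v$, and let $\mu$ have two atoms with the same $v$-coordinate. From the first atom, plan a constant positive rate on $e$ alone. From the second, plan the same rate on $e'$ alone.

Let $h(y)=k_e(y)/\sum_{S(e'')=v}k_{e''}(y)$, with $0/0=0$, and let $H$ be a primitive of $h$. Then $H$ is $1$-Lipschitz. If $I(t)$ is the inflow to $v$, then $f_e=h(x_v)(I-\dot x_v)$, so

$$\Big|\int_0^Tf_e\,dt-H(x_v(0))+H(x_v(T))\Big|\le\int_0^TI\,dt.$$

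Both plans have zero inflow and the same values of $x_v(0)$ and $x_v(T)$. Accurate approximations would therefore carry nearly the same mass along $e$ from both atoms. But one plan carries a positive mass along $e$ and the other carries none. ∎

### B. Preliminaries

**Lemma IV.5.** *(a) There is an in-tree whose root $r$ has exactly one child $s$.*

*(b) There is a continuous map $\mathbf z\mapsto\boldsymbol\sigma(\mathbf z)\in[0,\infty)^{\mathcal E}$, defined for $\sum_vz_v=0$, with $\mathbf D\boldsymbol\sigma(\mathbf z)=\mathbf z$ and $\|\boldsymbol\sigma(\mathbf z)\|\le M\|\mathbf z\|$.*

*Proof.* (a) Take any in-tree, with root $w$, and let $r$ be a leaf. Let $s$ precede $r$ on a simple directed path from $w$ to $r$. In $\mathcal G-r$, every vertex reaches $w$ and hence $s$. Add the edge $(s,r)$ to an in-tree of $\mathcal G-r$ rooted at $s$.

(b) For each $v\ne r$, send $z_v^-$ along a fixed simple path from $v$ to $r$, and send $z_v^+$ along a fixed simple path from $r$ to $v$. ∎

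Fix this in-tree, and fix an out-tree rooted at $r$. Put $\mathcal V'=\mathcal V\setminus\{r\}$. Let $d_v$ and $d'_v$ be the depths of $v$ in the two trees. For $v\in\mathcal V'$, let $e_v=(v,\hat v)$ be its in-tree edge. Parents and descendants always refer to the in-tree.

**Lemma IV.6.** *Let $F_e(\mathbf x)=H_e(\mathbf x)+\psi_e(\mathbf x)g_e(x_{S(e)})$. Suppose that $H_e$ and $\psi_e$ are Lipschitz, that $0\le\psi_e\le1$, and that $g_e$ is the sum of a continuous nondecreasing function and a Lipschitz function. If $\dot{\mathbf x}=\mathbf D\mathbf F(\mathbf x)$ and $\dot{\mathbf y}=\mathbf D\mathbf F'(\mathbf y)$ in $\mathcal P$, and $\sup\|\mathbf F-\mathbf F'\|\le\zeta$, then*

$$\|\mathbf x(t)-\mathbf y(t)\|\le e^{At}\big(\|\mathbf x(0)-\mathbf y(0)\|+2\zeta t\big),$$

*where $A$ depends only on $\mathbf F$.*

*Proof.* Put $\omega_v=\operatorname{sign}(x_v-y_v)$. Almost everywhere,

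$$\frac d{dt}\|\mathbf x-\mathbf y\|=\sum_e(\omega_{T(e)}-\omega_{S(e)})\big(F_e(\mathbf x)-F'_e(\mathbf y)\big).$$

Since $(\omega_{T(e)}-\omega_{S(e)})\omega_{S(e)}\le0$, the increment of the nondecreasing part of $g_e$ contributes a nonpositive amount. The other terms total at most $A\|\mathbf x-\mathbf y\|+2\zeta$. Apply Gronwall's inequality. ∎

A *polygon* is a trajectory in $\mathcal P^\circ$ that consists of finitely many *segments* of constant flux. We require all its rates to be below $\bar u$, and the flux of each segment to be positive on some spanning tree of the underlying undirected graph. The endpoints of the segments are its *corners*.

The vectors $\mathbf b_e$ of a spanning tree form a basis of $\{\sum_vz_v=0\}$. Any small displacement of the corners can therefore be realized by small changes of the fluxes on these trees. We perturb polygons in this way throughout.

### C. Proof of Theorem IV.1

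A trajectory from $C$ will first be rounded to one of finitely many *codewords*. It will then follow a *strand* attached to that codeword, which has three parts:

- a *launch*, which makes the codeword visible in every plane;
- a short *feeder*, which leads to the starting point of a stored plan;
- a *trunk*, which executes that plan.

We arrange that, along all these paths, $\mathbf f_\ell$ is a function of $\pi_\ell\mathbf x$. We may assume $\varepsilon<1$.

**Step 1: Trunks.** By Lusin's theorem, the plan is continuous on a compact set $C_0\subset\mathcal P^\circ$ with $\mu(C_0)>1-\varepsilon/4$. The controls $\mathbf u^{\mathbf x}$, $\mathbf x\in C_0$, form a compact subset of $L^1$. In particular, time translation is uniformly continuous on this set.

Since $x_v(t)\ge x_v(0)\exp(-\|\mathbf u\|_{L^1})$, the planned trajectories from $C_0$ have all coordinates at least $2m$ for some $m>0$. Put $\varphi=m\bar u/2$.

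Let $\eta>0$ be small. Its value is specified in Step 7, and the constants in $O(\eta)$ depend only on $\mathcal G$, $m$ and $\bar u$. Choose a finite $\eta$-net $\{\mathbf x^i\}\subset C_0$. Define $\mathbf o^i\in\mathcal P^\circ$ by $o^i_v=x^i_v-3\eta$ for $v\in\mathcal V'$.

Approximate $\mathbf u^{\mathbf x^i}$ within $\eta$ in $L^1$ by a control on a finite interval that is piecewise constant with values in $(0,\bar u)$. Apply it from $\mathbf o^i$, and average the flux over short time intervals to obtain a polygon. By (2), this polygon ends within $O(\eta)$ of $\mathbf x^{eq}$.

Append a segment to the point with coordinates $x_v^{eq}-\eta$, $v\in\mathcal V'$, using Lemma IV.5(b) and a small positive circulation. Then append a segment to $\mathbf x^{eq}$ that uses only the out-tree. The result is *trunk $i$*. Its rates, extended by zero, are within $O(\eta)$ of $\mathbf u^{\mathbf x^i}$ in $L^1$.

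Perturb all corners except $\mathbf x^{eq}$. A fixed planar point other than $\pi_\ell\mathbf x^{eq}$ lies on a projected trunk only for a null set of perturbations. By (3) and Fubini's theorem, we may assume that $\mu$-almost no point projects onto a trunk in any plane. Hence there is a compact set $C_1\subset C_0$, with $\mu(C_1)>1-\varepsilon/2$, whose projections are at positive distance from the projected trunks.

All lengths and perturbations chosen below are small relative to this distance, to $\eta$, and to the corner displacements that the trunks allow. All constructed paths have coordinates at least $m$.

**Step 2: Rounding.** Put $\theta=\varepsilon/(16M)$. Starting at $s$ and moving toward the leaves, choose small, rationally independent numbers $\delta_v>0$, $v\in\mathcal V'$, such that

$$\sum_{w\text{ a strict descendant of }v}\delta_w<\frac{\theta\delta_v}{2},\qquad 2\sum_{v\in\mathcal V'\setminus\{s\}}\sqrt{\delta_v}<\frac{\theta\delta_s}{\varphi}. \tag{4}$$

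Let $\Lambda_v$ be a translate of $\delta_v\mathbb Z$, and let $p_v(\mathbf x)$ be its largest point not exceeding $x_v$. Define

$$C_2=\{\mathbf x\in C_1:\ \theta\delta_v\le x_v-p_v(\mathbf x)\le(1-\theta)\delta_v\text{ for all }v\in\mathcal V'\}.$$

Averaging over the translates shows that they can be chosen with $\mu(C_2)>1-3\varepsilon/4$. Setting $p_r=1-\sum_{v\ne r}p_v$ gives finitely many codewords $\mathbf p(\mathbf x)$, $\mathbf x\in C_2$. By rational independence, *the coordinate $p_r$ determines the codeword*.

Let $\boldsymbol\beta$ be the flux equal to $\varphi$ on $e_s$ and zero elsewhere. From $\mathbf x\in C_2$, with $\mathbf p=\mathbf p(\mathbf x)$, apply the flux

$$\boldsymbol\beta+\sum_{v\in\mathcal V'\setminus\{s\}}\sqrt{(x_v-p_v)^+}\;\mathbf 1_{e_v} \tag{5}$$

until $x_s=p_s$. The heights $x_v-p_v$, $v\in\mathcal V'$, remain nonnegative, and their sum over each subtree is nonincreasing. By (4), each height stays below $(1-\theta/2)\delta_v$.

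Once the heights of its strict descendants vanish, the height of $v\ne s$ vanishes within time $2\sqrt{\delta_v}$. The height of $s$ needs time at least $\theta\delta_s/\varphi$, so by (4) it vanishes last. This *rounding path* therefore ends exactly at $\mathbf p$, after time at most $2\delta_s/\varphi$. By Lemma IV.6, it depends continuously on $\mathbf x\in C_2$.

For compact $C\subset C_2$, let $\Omega_\ell(C)$ be the compact union of the projected rounding paths from $C$. These sets miss the projected trunks. Call the intervals $(\lambda-\theta\delta_v/2,\lambda)$, $\lambda\in\Lambda_v$, the *gaps* of $v$. On a rounding path, $x_v$ is never in a gap.

**Step 3: Launches.** Put $c=\varphi/M$. Let $\mathbf f^0$ be the in-tree flux whose velocity $\mathbf w^0=\mathbf D\mathbf f^0$ satisfies

$$w^0_r=\varphi,\qquad w^0_s=-2c,\qquad w^0_v=-c\quad(v\ne r,s).$$

This flux is positive on the in-tree and equals $\varphi$ on $e_s$.

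**Lemma IV.7.** *For every sufficiently small $\tau>0$, there are paths of duration $(3M+1)\tau$, one from each codeword, with the following properties.*

*(a) Their fluxes are Lipschitz in time, supported on the in-tree, and at most $3\varphi/2$ on each edge. They start with $\boldsymbol\beta$ and equal $\mathbf f^0$ during the final time $\tau$.*

*(b) On the union of the projected paths, $\mathbf f_\ell$ is a Lipschitz function of $\pi_\ell\mathbf x$. It equals $\boldsymbol\beta_\ell$ near $\Omega_\ell(C_2)$.*

*(c) Suppose $\mathbf p\ne\mathbf p'$ and $\pi_\ell\mathbf p=\pi_\ell\mathbf p'$, and prolong both paths in the direction $\mathbf w^0$. In the plane of $\ell$, the part of either path after time $3M\tau$ misses the other path.*

*Proof.* We first start the edges in order of depth. Keep $f_{e_s}=\varphi$, and prescribe

$$\dot x_v=-c\min\{(t/\tau-d_v)^+,1\},\qquad v\ne r,s.$$

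This determines a nonnegative in-tree flux, which equals $\mathbf f^0$ from time $M\tau$ on. For $v\ne r,s$, the flux on $e_v$ is zero until time $d_v\tau$. At that time $x_{\hat v}<p_{\hat v}$, and afterward $\dot x_{\hat v}\le-c$. Thus $f_{e_v}$ is a Lipschitz function of $p_{\hat v}-x_{\hat v}$. This function vanishes near zero and is the same for all codewords.

We next separate the paths. For small $\tau$, paths with different $\pi_\ell\mathbf p$ project into disjoint discs. Call $\ell$ *separated* once the paths with equal $\pi_\ell\mathbf p$ follow pairwise distinct parallel lines in its plane. The link $\{s,r\}$ is separated at the outset, because $p_r$ determines $\mathbf p$.

List $\mathcal V'$ as $v_1=s,v_2,\dots,v_{M-1}$, with parents before children. During $[(M+2i)\tau,(M+2i+1)\tau]$, add to $f_{e_{v_i}}$ a tent-shaped pulse of integral $\alpha_{\mathbf p,i}$. This translates the rest of the path by $\alpha_{\mathbf p,i}\mathbf b_{e_{v_i}}$.

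If $\ell$ shares exactly one vertex with $e_{v_i}$, the projected translation is parallel to an axis, and hence not parallel to $\pi_\ell\mathbf w^0$. A generic choice of the $\alpha_{\mathbf p,i}$ therefore separates $\ell$. Choose these numbers successively, so small that separated paths remain disjoint, all coordinates remain strictly monotone after time $M\tau$, and the total displacement is much less than $c\tau$. Two points at times at least $\tau/2$ apart, one of them after $(M+1)\tau$, then have different projections.

The link of $e_{v_i}$ is separated before its own pulse. For $i>1$, this is done by the pulse of the parent edge. Each pulse therefore lies, in the plane of its own edge, inside an arc that no other path meets. This proves the Lipschitz assertion. Every link shares exactly one vertex with some tree edge, so all links end up separated, which gives (c).

Finally, if $\ell=\{v,r\}$ with $v\ne s$, then $\mathbf f_\ell=\boldsymbol\beta_\ell=0$ throughout. For any other link, $\mathbf f_\ell=\boldsymbol\beta_\ell$ near $\pi_\ell\mathbf p$, and every other point of the projected path has a coordinate in a gap. This completes (b). ∎

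**Step 4: Feeders and general position.** For each codeword $\mathbf p$, choose $\mathbf x\in C_2$ with $\mathbf p(\mathbf x)=\mathbf p$, and choose $i$ with $\|\mathbf x-\mathbf x^i\|\le\eta$. Then $\eta\le p_v-o_v^i\le5\eta$ for $v\in\mathcal V'$.

Start a polygon at $\mathbf p$ with a segment of flux $\mathbf f^0$. Take it so short that every $x_v$, $v\in\mathcal V'$, stays in the gap just below $p_v$, and that its projections contain no other projected codeword. Then add one segment for each $v\in\mathcal V'$. On this segment, $x_v$ decreases into a gap within $2\delta_v$ of $o_v^i$. Every other coordinate in $\mathcal V'$ decreases slightly and stays in its current gap.

Since all coordinates in $\mathcal V'$ decrease, these segments are realized by positive in-tree fluxes, the largest being on $e_s$. Choose their durations so that $f_{e_s}=\varphi$, and keep this normalization under later perturbations. This is the feeder, and it lasts time $O(\eta)$. Attach a separate copy of trunk $i$, with its first corner moved to the end of the feeder.

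After leaving $\mathbf p$, a feeder has at most one coordinate in $\mathcal V'$ outside the gaps. Consequently:

> **(A)** If $r\in\ell$, then $\mathbf f_\ell=\boldsymbol\beta_\ell$ on the feeders. If $r\notin\ell$, then the projected feeders miss $\Omega_\ell(C_2)$ after leaving the codewords. The projected trunks miss $\Omega_\ell(C_2)$ for every $\ell$.

Perturb all corners except the first two and the last. We can arrange that, in each plane, only first segments contain projected codewords, only last segments contain $\pi_\ell\mathbf x^{eq}$, and the last segments are pairwise nonparallel.

Choose disjoint discs around the projected codewords that meet only the first segments starting at their centers. Take $\tau$ so small that the launches project well inside these discs. Translate each first segment so that it starts at the end of its launch. By Lemma IV.7(c), each projected polygon now meets the projected launches only at its own initial point.

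Insert a corner close to each end of each polygon. In every plane, the new first and last segments then meet other segments only at shared corners. These properties, and (A), persist under small perturbations of the interior corners.

A *crossing* consists of a link $\ell$ and interior points $\mathbf z,\mathbf z'$ of two distinct segments with $\pi_\ell\mathbf z=\pi_\ell\mathbf z'$. Let $\mathcal N_\ell$ be the set of planar points that lie on the projected rounding paths of a set of positive $\mu$-measure in $C_2$. Each projected path has zero area, so $\mathcal N_\ell$ has zero area by Fubini's theorem.

**Lemma IV.8.** *For almost every small perturbation of the interior corners, the following hold.*

*(a) In every plane, distinct segments are nonparallel, and none is parallel to $(1,0)$, $(0,1)$ or $(1,-1)$.*

*(b) No projected interior corner lies on a projected segment that is not incident to it.*

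*(c) Each point of a segment takes part in at most one crossing.*

*(d) If $\mathbf z$ takes part in a crossing, then $\pi_\ell\mathbf z\notin\mathcal N_\ell$ for every link $\ell$.*

*Proof.* Statements (a) and (b) exclude finitely many proper algebraic sets. They imply that there are finitely many crossings. Two crossing segments share no corner, and all four of their corners are free.

For (c), suppose that a point $\mathbf z$ of a segment $\Sigma$ crosses $\Sigma_1$ in the plane of $\ell_1$ and $\Sigma_2$ in the plane of $\ell_2$. If $\Sigma_1\ne\Sigma_2$, then some corner of $\Sigma_2$ belongs to neither $\Sigma$ nor $\Sigma_1$. Fixing all other corners fixes $\mathbf z$. By (b), the projection of the remaining corner is then confined to a line, which is a null condition.

If $\Sigma_1=\Sigma_2$, then $\ell_1\ne\ell_2$. Choose $v\in\ell_2\setminus\ell_1$ and $w\notin\ell_1\cup\{v\}$, which is possible because $M\ge4$. Translating $\Sigma_1$ along $\mathbf 1_v-\mathbf 1_w$ leaves the first crossing point on $\Sigma$ fixed. By (a), it moves the second. The two coincide for at most one translate, so this condition is also null.

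For (d), translating the four corners of a crossing together translates $\mathbf z$ by the same vector. Since $\mathcal N_\ell$ is null, Fubini's theorem applies again. ∎

Fix such a perturbation. By (d), there is a compact set $C\subset C_2$ with $\mu(C)>1-\varepsilon$ such that, for every $\ell$, the set $\Omega_\ell:=\Omega_\ell(C)$ misses the projections of all crossing points.

**Step 5: Resolving the crossings.** At a crossing, the link $\ell$ cannot distinguish the two strands, so they must be given the same flux on $\ell$. Let the segments through $\mathbf z,\mathbf z'$ have fluxes $\mathbf f,\mathbf f'$ and velocities $\mathbf w,\mathbf w'$.

Near $\mathbf z'$, slow the second strand to flux $\kappa\mathbf f'$, where $0<\kappa\le1$ and $\kappa\|\mathbf f'\|<m\bar u$. This does not change its image.

Since $\mathbf f'$ is positive on a spanning tree, some edge $e^\circ$ with $f'_{e^\circ}>0$ shares exactly one vertex with $\ell$. For small $\zeta\ne0$, put

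$$\mathbf f^*=\kappa\mathbf f'+\zeta\mathbf 1_{e^\circ},\qquad\mathbf w^*=\mathbf D\mathbf f^*.$$

This flux is nonnegative, respects the rate bound near $\mathbf z$, and satisfies $\mathbf f^*_\ell=\kappa\mathbf f'_\ell$.

Choose a linear functional $\nu_\ell$ with $\nu_\ell(\pi_\ell\mathbf w')=0$ and $\nu_\ell(\pi_\ell\mathbf w)>0$. The vector $\pi_\ell\mathbf b_{e^\circ}$ is parallel to an axis, so by Lemma IV.8(a) the sign of $\zeta$ can be chosen to give $\nu_\ell(\pi_\ell\mathbf w^*)>0$. In the plane of any other link $\ell'$, the projections of $\mathbf w$ and $\mathbf w^*$ are nonparallel for small $\zeta$. Some functional $\nu_{\ell'}$ is therefore positive on both.

For small $\rho>0$, reroute the first strand through

$$\mathbf z-\rho\mathbf w,\quad\mathbf z-\rho^2\mathbf w^*,\quad\mathbf z+\rho^2\mathbf w^*,\quad\mathbf z+\rho\mathbf w.$$

Use flux $\mathbf f^*$ on the middle piece. The outer pieces have velocity $\mathbf w-\rho\mathbf w^*$, which is realized by a small change of $\mathbf f$ on its spanning tree.

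In each plane, the chosen functional increases strictly along the detour and along the original segment, so the detour creates no self-intersection. In the plane of $\ell$, it meets the second strand only at $\pi_\ell\mathbf z$, where both strands now have the same locally constant flux on $\ell$. By Lemma IV.8(b) and (c), no other intersection arises when $\rho$ is small. Treat every crossing in this way, within neighborhoods whose projections miss the sets $\Omega_{\ell'}$.

Finally, replace each jump of the flux by linear interpolation over a short symmetric time interval. This leaves the path unchanged outside that interval. At each jump, the projected point lies on no other part of a strand, and the two projected velocities are nonzero and do not point in opposite directions. The interpolated arc is therefore embedded, has nonzero velocity, and creates no new crossing. Interpolation preserves the rate bound, and it preserves the value $\boldsymbol\beta_\ell$ wherever both sides have that value.

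All changes in this step, including the delays they cause, can be made arbitrarily small in the $L^1$ norm of the rates.

**Step 6: The target.** On a last segment, $\mathbf x=\mathbf x^{eq}-y\mathbf w$, where $\dot y=-1$ and $w_v>0$ for $v\ne r$. Its flux $\mathbf f$ is supported on the out-tree. For $y\le y_0$, use instead the flux $(y/y_0)\mathbf f$. The strand now converges exponentially to $\mathbf x^{eq}$, and the change in $L^1$ tends to zero with $y_0$.

Write $\mathbf z=\mathbf x-\mathbf x^{eq}$. On each final ray, the flux of an out-tree edge $e$ is a positive constant times $z^-_{T(e)}$. The projected rays have distinct directions. We can thus choose a positive Lipschitz function $\gamma_e$ of the direction of $\pi_\ell\mathbf z$ that interpolates these constants, where $\ell$ is the link of $e$. Define

$$F_e=\mathbf 1\{e\in\text{in-tree}\}\,z^+_{S(e)}+\mathbf 1\{e\in\text{out-tree}\}\,\gamma_e\,z^-_{T(e)}. \tag{6}$$

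This flux law is decentralized, positively homogeneous in $\mathbf z$, and Lipschitz. It agrees with the strands near their ends, since $z_v<0$ there for all $v\ne r$.

To prove stability, let

$$\Phi(\mathbf z)=\sum_{v\ne r}(d_vz_v^++d'_vz_v^-).$$

Almost everywhere, $\dot\Phi=\sum_eF_e(\omega_{T(e)}-\omega_{S(e)})$, where $\omega_v$ equals $d_v$, $0$ or $-d'_v$ according as $z_v$ is positive, zero or negative. Whenever a term of (6) is nonzero, its coefficient in this sum is at most $-1$. Hence, for some $c_0>0$,

$$\dot\Phi\le-\|\mathbf F\|\le-c_0\Phi. \tag{7}$$

On $\{\sum_vz_v=0\}$, the function $\Phi$ is comparable to $\|\mathbf z\|$. Thus (6) is exponentially stabilizing, and its total future flux is at most $\Phi$.

**Step 7: The feedback.** In each plane, prescribe a function $\mathbf H_\ell$ as follows:

- it equals $\boldsymbol\beta_\ell$ on $\Omega_\ell$;
- it equals the strand flux on the projected strands;
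- it is given by (6) on a small closed disc around $\pi_\ell\mathbf x^{eq}$.

This function is well defined and locally Lipschitz on its compact domain. Near $\Omega_\ell$, all prescribed values equal $\boldsymbol\beta_\ell$, by (A), Lemma IV.7(b) and Step 5. Near the launches, Lemma IV.7 applies. Near a crossing the function is constant, and near the disc it is (6). Everywhere else, the domain is locally a single $C^1$ arc with nonzero velocity and Lipschitz flux. So $\mathbf H_\ell$ is Lipschitz, and it has a nonnegative Lipschitz extension to the plane.

It remains to add the square roots in (5). Let $v\ne r,s$, and let $\ell$ be the link of $e_v$. For $\lambda\in\Lambda_v$, put

$$g_v(y)=\sqrt{(y-\lambda)^+}\quad\text{for }y\in[\lambda-\theta\delta_v/4,\ \lambda+(1-\theta/2)\delta_v],$$

and interpolate linearly between these intervals.

In this plane, the strands meet $\Omega_\ell$ only at projected codewords, and $g_v(x_v)=0$ on the strands near those points. Hence there is a Lipschitz cutoff $\psi_v$ with values in $[0,1]$, equal to $1$ on $\Omega_\ell$, such that $\psi_v(\pi_\ell\mathbf x)g_v(x_v)$ vanishes on all strands and near $\pi_\ell\mathbf x^{eq}$. Add this product to $H_{e_v}$, and call the resulting flux law $\mathbf F$.

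For $\mathbf x\in C$, the rounding path followed by the strand of $\mathbf p(\mathbf x)$ solves $\dot{\mathbf x}=\mathbf D\mathbf F(\mathbf x)$. Call this the *ideal path*. Its rates stay uniformly below $\bar u$. After an initial period of length $O(\eta)$, they are within $O(\eta)$ in $L^1$ of a delayed copy of $\mathbf u^{\mathbf x^i}$, where $\|\mathbf x-\mathbf x^i\|\le2\eta$. The plan is uniformly continuous on $C_0$, and so is time translation. We may therefore fix $\eta$ in Step 1 so that the ideal rates are within $\varepsilon/2$ of $\mathbf u^{\mathbf x}$ in $L^1$.

Replace each $g_v$ by a nonnegative Lipschitz uniform approximation, obtaining $\mathbf F'$, and set

$$k_e=\min\Big\{\bar u,\ \frac{F'_e}{\max(x_{S(e)},m/2)}\Big\}.$$

This feedback is Lipschitz and decentralized. Near $\mathbf x^{eq}$ its flux is (6), which proves assertion 1.

If $\mathbf F'$ is close to $\mathbf F$, both truncations are inactive in a fixed neighborhood of the ideal paths. By Lemma IV.6, as $\mathbf F'\to\mathbf F$ the closed-loop paths and their rates converge to the ideal ones, uniformly on $C$ and on bounded time intervals. Choose a time at which all ideal paths lie in a very small sublevel set of $\Phi$. For $\mathbf F'$ close enough to $\mathbf F$, so do the closed-loop paths. By (7), they then converge to $\mathbf x^{eq}$, and the remaining $L^1$ norms of both controls are as small as desired. This proves assertion 2. ∎

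**Remark IV.9.** The exceptional set cannot be removed for general plans. On a finite horizon, the control generated by a Lipschitz feedback depends continuously on the initial density, whereas a plan need not. When $M\le3$, any two densities determine the state, so every time-invariant feedback is already decentralized.

## V. ANALYSIS OF FINITE SWARMS

Let $\boldsymbol\kappa:\mathcal P\to[0,\infty)^{\mathcal E}$ be a Lipschitz centralized feedback. Its *net flux* is

$$G_e(\mathbf x)=\big(\kappa_e(\mathbf x)x_{S(e)}-\kappa_{\tilde e}(\mathbf x)x_{T(e)}\big)^+,$$

where $\kappa_{\tilde e}=0$ if $\tilde e\notin\mathcal E$. The centralized closed loop is $\dot{\mathbf x}=\mathbf D\mathbf G(\mathbf x)$, and $G_e$ never exceeds the centralized flux on $e$. Let $A_e(t)$ count the transitions of the swarm along $e$ up to time $t$.

**Theorem V.1.** *Let $\mathcal G$ be strongly connected. For all $T,\varepsilon>0$ and every sufficiently large $N$, there is a decentralized feedback $\mathbf k^N$ with the following property. From every initial configuration, with probability at least $1-\varepsilon$,*

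$$\sup_{t\le T}\left(\Big\|\frac{\mathbf n(t)}N-\mathbf x(t)\Big\|+\Big\|\frac{\mathbf A(t)}N-\int_0^t\mathbf G(\mathbf x(t'))\,dt'\Big\|\right)<\varepsilon,$$

*where $\mathbf x(t)$ is the centralized closed-loop trajectory from $\mathbf n(0)/N$.*

The rates of $\mathbf k^N$ are finite, but we claim no bound that is uniform in $N$.

*Proof.* We group the agents into $K$ large blocks and one small packet, whose size reveals where all the blocks are. The parameters are chosen in the order $K,R,N,\Gamma$, each large relative to those before it. Constants $C_K$ may depend on $K$, $\mathcal G$ and $\boldsymbol\kappa$, but not on $R$, $N$ or $\Gamma$.

**Step 1: Encoding.** Put

$$B=(K+1)^M,\qquad q=\Big\lfloor\frac{N-K(K+1)^{M-1}-1}K\Big\rfloor,\qquad q_v=q+(K+1)^{v-1},$$

and assume $q>MB$. Write $n_v=a_vq_v+\xi_v$ with $0\le\xi_v<q_v$. Call $v$ *clear* if $\xi_v=0$, *light* if $1\le\xi_v\le B$, and *heavy* otherwise.

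Let $d=K-\sum_va_v$. Then

$$\sum_v\xi_v=dq+(N-qK)-\sum_va_v(K+1)^{v-1}.$$

Since $K(K+1)^{M-1}<N-qK\le B$, we obtain $0\le d<2M$, and

$$d=0\ \Rightarrow\ 1\le\sum_v\xi_v\le B,\qquad d\ge1\ \Rightarrow\ \sum_v\xi_v>\max_vq_v. \tag{8}$$

A *junction* $[\mathbf a,v]$ is a configuration with $d=0$ in which only $v$ is not clear. The remainder at $v$ is the *packet*.

Given $\mathbf h\in\mathbb Z_{\ge0}^M$ with $\sum_vh_v=K-1$ and a link $\{v,w\}$, the *corridor* $(\mathbf h,\{v,w\})$ consists of the configurations with $\mathbf a=\mathbf h$ in which exactly $v$ and $w$ are not clear. Moving agents one at a time from $v$ to $w$ leads from the junction $[\mathbf h+\mathbf 1_v,w]$, through this corridor, to $[\mathbf h+\mathbf 1_w,v]$. This takes between $q-B$ and $q+B$ moves.

In these junctions and corridors, $N-n_v-n_w=\sum_{j\ne v,w}a_jq_j$. The base-$(K+1)$ digits of the residue of this number modulo $q$ are the block counts $a_j$, $j\ne v,w$. Thus *a pair $(n_v,n_w)$ is the projection of at most one configuration that is a corridor state of this link or a junction at $v$ or $w$.*

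**Step 2: Rates.** For $e=(v,w)$, put

$$\lambda_e(\mathbf h)=K\,G_e\Big(\frac{\mathbf h+(\mathbf 1_v+\mathbf 1_w)/2}K\Big).$$

At most one edge of a link has $\lambda_e(\mathbf h)>0$. Orient the corridor along that edge if there is one, and along any edge of the link otherwise.

Number the links $1,2,\dots$, and use the in-tree of Lemma IV.5. The total rate on $e=(v,w)$ is the sum of the applicable entries below.

| Move | Condition on $(n_v,n_w)$ | Total rate |
|---|---|---|
| Transport | it is the projection of a state in a corridor of link $i$ oriented along $e$ | $\Gamma^{2+i}$ |
| Merge | $\xi_v,\xi_w>0$ and $\xi_v+\xi_w\le B$ | $\Gamma^2$ |
| Drain | $e$ is an in-tree edge and $v$ is heavy | $\Gamma$ |
| Walk | $v$ is light, and $w$ is clear or heavy | $R$ |
| Start | it is the projection of a junction $[\mathbf a,w]$ with $a_v\ge1$ | $\lambda_e(\mathbf a-\mathbf 1_v)/\varpi^{\mathbf a}_w$ |

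The positive numbers $\varpi^{\mathbf a}_w$ are defined in Step 4. Every condition implies $n_v\ge1$, so division by $n_v$ defines a decentralized feedback.

We first study the *priority process*, obtained by letting $\Gamma\to\infty$. In this process, transport, merge and drain moves take no time. The next move is chosen uniformly among the enabled moves with the highest power of $\Gamma$, if there are any.

**Step 3: Reaching a junction.** Temporarily omit start moves. We claim that a junction is reached from every configuration in expected time at most $C_K/R$. We also claim that the number of moves is at most $O(N/K)$ plus a random number with mean at most $C_K$. Here the constant in $O(N/K)$ depends only on $\mathcal G$.

Every remaining move leaves a vertex with positive remainder, so no $a_v$ decreases. There are therefore at most $2M$ *epochs* on which $d$ is constant. Consider one epoch.

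Once a transport move is enabled, its link runs to the end of its corridor, unless a link of higher index takes over. The epoch therefore ends within $2q|\mathcal E|$ further moves. It remains to count the moves made before this happens.

Let $Y=\sum_{v\ne r}d_v(\xi_v-B)^+$, so that $Y\le2M^2q$. Each drain move lowers $Y$, and merge moves preserve it. Walk moves occur only when $Y=0$, and they also preserve it. Hence there are at most $2M^2q$ drain moves.

An uninterrupted run of merge moves has expected length at most $C_K$. Indeed, repeating one enabled merge move at most $B$ times clears its source, and no merge move changes a clear vertex.

The set of enabled merge moves depends only on the vector $(\min(\xi_v,B))_v$. Within an epoch, a drain move can change this vector only by increasing its sum, while merge moves preserve the sum. There are thus at most $MB+1$ runs of merge moves while $Y>0$.

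When $Y=0$, there are at most $C_K$ possible configurations, and each possible next move has probability at least $1/|\mathcal E|$. It suffices to show that some sequence of possible moves reaches a junction, enables a transport move, or ends the epoch.

First complete any enabled merges. A light remainder can then be moved in full along an edge to a clear vertex, by one walk move followed by merge moves. If this enables further merges, completing them reduces the number of vertices that are not clear. There are two cases.

- *The root is heavy.* By (8), some other vertex is light. Move a light remainder of least depth up the tree, and begin again whenever a merger reduces the number of remainders. Eventually a light remainder at $s$ passes an agent to $r$. A heavy root loses no agents under these moves, so repetition increases $a_r$ and ends the epoch.
- *The root is not heavy.* Then $\sum_v\xi_v\le MB<q$, so (8) gives $d=0$ and $\sum_v\xi_v\le B$. Any two remainders on a common link can now merge. Moving one remainder along a directed path toward another reduces their number, and repetition gives a junction.

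Each holding time that is not instantaneous has mean at most $1/R$, so the claims follow. The total rate of start moves is at most $C_K$. When they are restored, the probability that one occurs before the first junction is therefore at most $C_K/R$.

**Step 4: Motion between junctions.** At a junction $[\mathbf a,v]$ with packet size $j$, a walk move along $(v,w)$ is followed by merge moves on that link alone. The packet arrives at $w$ with probability $1$ if the link has one edge, and with probability $1/j$ if it has two. Otherwise it returns to $v$.

For fixed $\mathbf a$, the packet therefore follows an irreducible chain on $\mathcal V$ with generator $R\mathbf Q^{\mathbf a}$. Define $\boldsymbol\varpi^{\mathbf a}$ to be its stationary distribution. Since $j\le B$, only finitely many such chains occur for a given $K$. Our estimates are therefore uniform in $N$.

A start move on $e$ is followed by a complete passage through a corridor, which changes $\mathbf a$ to $\mathbf a+\mathbf b_e$. No other link interferes, because only the two ends of $e$ have positive remainders and transport has priority over all other moves.

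We now use two standard limit theorems. The first is averaging for finite Markov chains [15]. Suppose that a generator is the sum of a fixed generator and $R$ times a block-diagonal generator with irreducible blocks. As $R\to\infty$, the block index converges in law, as a process, to the chain whose rates are averaged over the stationary distributions of the blocks. In our case, $\mathbf a(t)$ converges to the chain that jumps by $\mathbf b_e$ at rate

$$\mathbf 1\{a_{S(e)}\ge1\}\,\lambda_e(\mathbf a-\mathbf 1_{S(e)})=K\,G_e(\mathbf a/K)+O(1).$$

The error is uniform, because $G_e$ is Lipschitz and vanishes when $x_{S(e)}=0$.

The second is Kurtz's law of large numbers [14]. For rates of this form, as $K\to\infty$, the process $\mathbf a(t)/K$ approaches the solution of $\dot{\mathbf x}=\mathbf D\mathbf G(\mathbf x)$ with the same initial value. Its jump counts divided by $K$ approach $\int_0^t\mathbf G(\mathbf x)$. The convergence is in probability, uniformly on bounded time intervals and in the initial state.

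**Step 5: Choice of parameters.** Work on the horizon $T+1$. Choose $K$ so that the error in Kurtz's theorem and the $O(1/K)$ displacement in Step 3 are small. Choose $R$ so that the averaging error, the initial delay and the probability of a premature start are small.

The expected total number of walk and merge moves is at most $C_K(1+R(T+1))$, which is $o(N)$. Each block move contributes $(1+o(1))N/K$ transitions along its edge. In all junctions and corridors, and during the moves of the packet, $\mathbf n/N$ is within $O(1/K)$ of $\mathbf a/K$. For all large $N$, the priority process therefore satisfies the theorem with $\varepsilon/2$, including at its instantaneous states.

Finally, fix $N$ and let $\Gamma\to\infty$. The state space is finite, and the jump probabilities and holding times converge to those of the priority process. That process almost surely makes finitely many jumps on bounded time intervals. The two processes can thus be coupled so that, with probability tending to one, they make the same jumps at nearly the same times. There are finitely many initial configurations, so one finite $\Gamma$ works for all of them. ∎

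## VI. CONCLUSION

We have shown that two densities per edge suffice to approximate centralized control on strongly connected graphs. In the mean-field model with at least four vertices, this holds under the original rate bound, outside a set of positive initial densities of arbitrarily small probability. The optimal expected costs are therefore equal. For large finite swarms, it holds from every initial configuration, with rates that depend on the swarm size.

These are existence results, and the feedbacks rely on very precise measurements. They show that a positive lower bound on the expected cost of decentralization must assume something more, such as a limit on sensing precision or feedback gain. Theorem IV.1 does not assert convergence from the exceptional initial densities. It remains open whether a smooth decentralized feedback can approximate a given centralized *feedback* uniformly over all initial densities of the mean-field model.
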